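\documentclass[11pt]{article}

\usepackage{sectsty}
\usepackage{titlesec}
\allsectionsfont{\centering \normalfont\scshape \large}
\titlelabel{\thetitle.\quad}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{\Large{\textbf{The correlation functions of the squared unimodular random matrix and a formula for its mean entropy}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho_N$ be the squared unimodular random matrix of dimension $N$. For fixed $k$ and all large $N$, we express the $k$-point correlation function of its eigenvalues as a uniformly convergent series of Laguerre functions. We deduce an analogue of Page's formula for random phase states, and show that the mean entropy of $\rho_N$ has an asymptotic expansion to all orders, with rational coefficients, which begins $\log N-\frac12+\frac1{3N}+\frac1{10N^2}$. This disproves the entropy formula conjectured by Lakshminarayan, Pucha\l a and \.Zyczkowski (2014). We also deduce that the rescaled correlation functions agree pointwise with those of a Gaussian matrix of suitable dimension, up to $O(N^{-1})$ in the bulk, $O(N^{-2})$ at the hard edge and $O(N^{-2/3})$ at the soft edge.
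\end{abstract}

\section{Introduction}

Let $U_N$ be an $N\times N$ matrix with independent entries, each uniform on the unit circle, and put
$$W_N:=U_NU_N^*,\qquad \rho_N:=\frac{1}{N^2}W_N .$$
The squared unimodular matrix $\rho_N$ is positive semidefinite and has trace one. Its entropy $S(\rho_N):=-\Tr(\rho_N\log\rho_N)$ is the entanglement of a bipartite state with equal amplitudes and random phases. It also measures the nonlocality of a random diagonal quantum gate. For Haar distributed states the mean entropy is given by Page's formula \cite{Page}. Looking for its counterpart, Lakshminarayan, Pucha\l a and \.Zyczkowski conjectured a formula for the moments of $\rho_N$, continued it to real exponents, and arrived at the following.

\begin{conjecture}\label{conj}
(\cite[Eq.~(25)]{LPZ}) For every $N\ge2$,
\begin{align*}
\E[S(\rho_N)]&=\log N-(N-1)-(N-1)^2\log\Big(1-\frac1N\Big)\\
&=\log N-\frac12+\frac1{3N}+\frac1{12N^2}+\cdots .
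\end{align*}
\end{conjecture}

Garza-Vargas \cite{GV} expressed the moments through the number of quotients of a cycle that are \emph{double directed colored graphs} (d.d.c.g.), and found that the conjectured sixth moment is wrong. This does not decide Conjecture \ref{conj}, which is true for $N=2$ and agrees with the simulations in \cite{LPZ}. The function $x\log x$ is singular at the origin, where the eigenvalues accumulate. A precise computation of the entropy therefore involves the mean empirical spectral distribution (ESD) on very small scales, for a matrix that has neither unitary invariance nor a density.

In this paper we show that weighted counts of d.d.c.g.'s, arranged in the right basis, describe the spectrum on every scale. Our results are the following.
\begin{enumerate}[(1)]
\item For fixed $k$ and $N\ge N_0(k)$, the $k$-point correlation function of $W_N$ is a uniformly convergent series of products of Laguerre functions (Theorem \ref{thm:series}). Its coefficients are explicit finite sums, and they decay rapidly, uniformly in $N$ (Theorem \ref{thm:decay}).
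\item For large $N$ the mean entropy is given by an exact convergent series, and it has a complete asymptotic expansion with rational coefficients (Theorem \ref{thm:entropy}). In particular
$$\E[S(\rho_N)]=\log N-\frac12+\frac1{3N}+\frac1{10N^2}+O(N^{-3}),$$
so Conjecture \ref{conj} fails for all large $N$.
\item For fixed $k$, the rescaled $k$-point function differs pointwise from that of a Gaussian matrix by $O(N^{-1})$ in the bulk. If the Gaussian matrix is taken of dimension $N-1$, the difference is $O(N^{-2})$ at the hard edge and $O(N^{-2/3})$ at the soft edge (Theorem \ref{thm:local}).
\end{enumerate}

The terms $\log N-\frac12$ come from the Marchenko--Pastur law, see \cite{LPZ,Kornyik}. Corrections to the mean ESD of the Hermitian unimodular ensemble were studied in \cite{JSW}. Universality of the local statistics of covariance matrices is known in great generality, see for instance \cite{FS,PY,TV}, where it is proved for distribution functions or after integration against test functions. The finer results closest to ours are the pointwise convergence of the mean density for Wigner matrices with smooth entry distribution \cite{MS}, the $1/N$ correction at the hard edge for entries with a Gaussian component \cite{EGP}, and the rate $N^{-1/3+\varepsilon}$ for the law of the largest eigenvalue \cite{SX}. We do not know of an earlier expansion to all orders, for the mean entropy or for the correlation functions, of a square matrix with independent non-Gaussian entries.

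\section{The Laguerre expansion method}

We will expand the law of the spectrum in the orthogonal polynomials of the Gaussian model. These polynomials are classical \cite{BF}, and expansions of invariant likelihood ratios of this kind are used in high-dimensional statistics \cite{KMW}. Since our law is singular with respect to the Gaussian one, the difficulty will be to prove convergence.

We use the standard facts on symmetric functions from \cite{Mac}. For a partition $\lambda$ of $n=|\lambda|$, let $s_\lambda(M)$ be the Schur polynomial evaluated at the eigenvalues of $M$, let $H_\lambda$ be the product of the hook lengths, and put
$$f^\lambda:=\frac{n!}{H_\lambda},\qquad [N]_\lambda:=\prod_{(i,j)\in\lambda}(N+j-i),\qquad D_\lambda(N):=\frac{[N]_\lambda}{H_\lambda}.$$
Then $f^\lambda$ counts the standard tableaux of shape $\lambda$, and $D_\lambda(N)$ counts the semistandard ones with letters in $\{1,\dots,N\}$. Let $d_\lambda(\br)$ be the number of the latter in which each letter $i$ occurs $r_i$ times. The \emph{rank} of $\lambda$ is the number $r$ of its diagonal boxes, and $(a_1,\dots,a_r|b_1,\dots,b_r)$ are its Frobenius coordinates. Thus $(a|b)$ is the hook $(a+1,1^b)$.

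Let $L_j$ be the Laguerre polynomials, with $L_j(0)=1$. The functions $\varphi_j(x):=(-1)^jL_j(x)e^{-x/2}$ are orthonormal on $[0,\infty)$ and satisfy $|\varphi_j|\le1$ \cite[(7.21.3)]{Szego}. For $\lambda$ with at most $N$ rows define
$$\Psi_\lambda(x_1,\dots,x_N):=\frac1{\sqrt{N!}}\det[\varphi_{\lambda_i+N-i}(x_j)]_{i,j=1}^N,\qquad \cL_\lambda:=\frac{\Psi_\lambda}{\Psi_\emptyset}.$$
By a \emph{Gaussian matrix} we mean one with independent standard complex Gaussian entries. If $G$ is such a matrix of dimension $N$, the eigenvalues of $GG^*$ have density $\Psi_\emptyset^2$. The $\cL_\lambda$ are an orthonormal basis of the symmetric functions that are square integrable for this density. Each $\cL_\lambda$ is a polynomial whose part of top degree is $s_\lambda/[N]_\lambda$. We want to understand the coefficients
$$A_\lambda=A_\lambda(N):=\E[\cL_\lambda(W_N)],$$
where $A_\lambda:=0$ if $\lambda$ has more than $N$ rows.

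\begin{definition}
A \textbf{table} of size $n$ is an $N\times N$ matrix $T$ of nonnegative integers with sum $n$. Its rows and columns are called \textbf{lines}, and the vectors $\br,\bc$ of row and column sums are its \textbf{margins}. We write $T!=\prod T_{ij}!$, $\br!=\prod r_i!$ and $Z^T=\prod Z_{ij}^{T_{ij}}$, and we define
$$\pi(T):=\frac{\br!\,\bc!}{n!\,T!},\qquad \omega_\lambda(T):=\frac{T!}{H_\lambda}\,[Z^T\overline Z^T]\,s_\lambda(ZZ^*),$$
where the brackets extract a coefficient.
\end{definition}

Two words $\mathbf i,\mathbf j\in\{1,\dots,N\}^n$ determine the table that counts the pairs $(i_t,j_t)$. If $\mathbf j$ is permuted uniformly at random, this table has law $\pi$. So $\pi$ is a probability measure on the tables with given margins. Note also that if $Z$ has independent rotation invariant entries with finite moments, then
\begin{equation}\label{eq:moments}
\E[s_\lambda(ZZ^*)]=H_\lambda\sum_T\omega_\lambda(T)\prod_{i,j}\frac{\E|Z_{ij}|^{2T_{ij}}}{T_{ij}!}.
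\end{equation}

\begin{lemma}\label{lem:positive}
For every table of size $|\lambda|$ we have $0\le\omega_\lambda(T)\le(f^\lambda)^2\pi(T)$. The sum of $\omega_\lambda(T)$ over the tables with margins $\br,\bc$ is $d_\lambda(\br)d_\lambda(\bc)$.
\end{lemma}

\begin{proof}
By the Frobenius formula,
$$s_\lambda(ZZ^*)=\frac1{n!}\sum_{\sigma\in S_n}\chi^\lambda(\sigma)\sum_{\mathbf i,\mathbf j}\prod_{t=1}^nZ_{i_tj_t}\overline{Z_{i_{\sigma(t)}j_t}} .$$
There are $n!/T!$ pairs $(\mathbf i,\mathbf j)$ with table $T$, and they all contribute equally. Fix one, and let $S_{\mathbf i},S_{\mathbf j}\subset S_n$ be the stabilizers of the two words. The pair $(\mathbf i\circ\sigma,\mathbf j)$ has table $T$ exactly when $\sigma\in S_{\mathbf i}S_{\mathbf j}$, and such a $\sigma$ factors in $|S_{\mathbf i}\cap S_{\mathbf j}|=T!$ ways. Hence
$$\omega_\lambda(T)=f^\lambda\,\pi(T)\Tr(\Pi_{\mathbf i}\Pi_{\mathbf j}),$$
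where $\Pi_{\mathbf i},\Pi_{\mathbf j}$ are the orthogonal projections on the vectors fixed by the two stabilizers in the irreducible representation $\lambda$. The trace lies in $[0,f^\lambda]$. By Young's rule the projections have ranks $d_\lambda(\br)$ and $d_\lambda(\bc)$. By Schur's lemma the average of the trace over the permutations of $\mathbf j$ is therefore $d_\lambda(\br)d_\lambda(\bc)/f^\lambda$.
\end{proof}

For a table $T$ and a symmetric polynomial $F$ put
$$w(T):=\prod_{i,j}(-1)^{T_{ij}}L_{T_{ij}}(1),\qquad \cM(F):=\sum_TT!\,w(T)\,[Z^T\overline Z^T]\,F(ZZ^*).$$
When $F$ is a power sum, the monomials $Z^T\overline Z^T$ are the ones that come from the d.d.c.g.\ quotients of \cite{GV}, and $T$ records the multiplicities of the edges. So $\cM$ is a weighted version of that count.

\begin{lemma}\label{lem:coef}
If $\lambda$ has at most $N$ rows, then $\cL_\lambda(ZZ^*)$ is a combination of Hermite polynomials of total degree $2|\lambda|$ in the entries of $Z$, and
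$$A_\lambda=\frac{\cM(s_\lambda)}{[N]_\lambda}=\frac1{D_\lambda(N)}\sum_T\omega_\lambda(T)\,w(T).$$
\end{lemma}

\begin{proof}
Take a polynomial in $Z,\overline Z$ of degree less than $2|\lambda|$, and average it over left and right multiplication by unitaries. The result is a symmetric polynomial of degree less than $|\lambda|$ in the eigenvalues of $ZZ^*$, hence a combination of the $\cL_\mu$ with $|\mu|<|\lambda|$. So $\cL_\lambda(ZZ^*)$ is orthogonal, for the Gaussian measure, to all polynomials of smaller degree. It is therefore obtained from its top part $s_\lambda(ZZ^*)/[N]_\lambda$ by replacing each factor $z^p\bar z^q$ by the corresponding complex Hermite polynomial. On the unit circle this polynomial has mean zero if $p\ne q$, and for $p=q$ it equals $(-1)^pp!\,L_p(|z|^2)$.
\end{proof}

Call a table \emph{admissible} if none of its entries is $1$, and write $\langle T\rangle:=\prod(1+T_{ij})$ and $\langle\br\rangle:=\prod(1+r_i)$.

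\begin{lemma}\label{lem:w}
We have $w(T)=0$ unless $T$ is admissible. There is an absolute constant $\delta\in(0,1)$ such that $|w(T)|\le\langle T\rangle^{-2\delta}$ for every $T$.
\end{lemma}

\begin{proof}
The first claim holds because $L_1(1)=0$. Write $l_j=L_j(1)$ and $g_j=j(l_j-l_{j-1})$, with $g_0=0$. The three term recurrence reads $g_{j+1}=g_j-l_j$, and induction gives
$$\sum_{i<j}l_i^2=jl_j^2+g_j(g_j-l_j)\ge\big(j-\tfrac14\big)l_j^2 .$$
As $l_0=1$ and $l_1=0$, a second induction gives $l_j^2\le(j-1)/(j-\frac14)<1$ for $j\ge2$. Moreover $l_j=O(j^{-1/4})$ by Fej\'er's formula \cite[Theorem 8.22.1]{Szego}. Hence $|l_j|\le(1+j)^{-2\delta}$ for all $j$ if $\delta$ is small.
\end{proof}

\section{The decay of the coefficients}

Only partitions of rank at most $k$ will contribute to the $k$-point function. In this section $k$ is fixed, and $\lambda$ is a partition of $n\ge1$ with rank at most $k$ and at most $N$ rows. Constants may depend on $k$, but never on $N$ or $\lambda$. The \emph{mass} of a set of tables of size $n$ is the sum of $\omega_\lambda(T)/D_\lambda(N)$ over that set. By Lemma \ref{lem:coef}, $A_\lambda$ is the integral of $w$ against this positive measure. Its total mass is $D_\lambda(N)$, which is very large.

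The diagram of $\lambda$ is the union of its first $k$ rows and of $k$ columns below them. A tableau is determined by the letters in each of these $2k$ pieces, so
\begin{equation}\label{eq:upper}
f^\lambda\le(2k)^n,\qquad d_\lambda(\br)\le\langle\br\rangle^{2k},\qquad D_\lambda(h)\le\binom{n+h}{h}^{2k}.
\end{equation}
In the other direction, if $\lambda$ has $\ell$ rows, then
\begin{equation}\label{eq:lower}
[N]_\lambda\ge\Big(\frac Ne\Big)^n,\qquad \lambda_1\ge\frac nk-\ell,\qquad D_\lambda(N)\ge\binom{N+\lambda_1-2k}{N-k},
\end{equation}
the last one for $N,\lambda_1\ge k$. For the first bound apply $N(N-1)\cdots(N-m+1)\ge(N/e)^m$ to each column. The second follows from $n\le k\lambda_1+k\ell$. For the third, fill the bottom boxes of the last $\lambda_1-k$ columns, in increasing order, with any multiset of letters from $\{k,\dots,N\}$, and fill every other box with its row number.

\subsection{Three families of tables}

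\begin{lemma}\label{lem:sparse}
For $R\ge1$ and $q>1$, the tables with $\langle T\rangle\le R$ have mass at most $R^{4k+2q}\zeta(q)^{2N}/D_\lambda(N)$, where $\zeta$ is the Riemann zeta function.
\end{lemma}

\begin{proof}
The margins of such a table satisfy $\langle\br\rangle,\langle\bc\rangle\le R$. By \eqref{eq:upper},
$$\sum_{\langle\br\rangle\le R}d_\lambda(\br)\le R^{2k+q}\sum_{\br\in\mathbb Z_{\ge0}^N}\langle\br\rangle^{-q}=R^{2k+q}\zeta(q)^N .$$
Now apply Lemma \ref{lem:positive}.
\end{proof}

We say that a table is \emph{$h$-covered} if its nonzero entries lie in a union of $h$ lines.

\begin{lemma}\label{lem:covered}
For $h\le N$, the $h$-covered tables have mass at most $\binom{2N}{h}D_\lambda(h)$.
\end{lemma}

\begin{proof}
Fix $\alpha$ rows and $\beta$ columns, with $\alpha+\beta=h$. By \eqref{eq:moments}, the sum of $\omega_\lambda(T)$ over the tables supported on these lines is $\E[s_\lambda(ZZ^*)]/H_\lambda$, where
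$$Z=\begin{pmatrix}B&P\\ Q&0\end{pmatrix}$$
and $B,P,Q$ are independent Gaussian matrices of sizes $\alpha\times\beta$, $\alpha\times(N-\beta)$ and $(N-\alpha)\times\beta$. Enlarge $P$ to size $\alpha\times N$. This increases $ZZ^*$, and hence $s_\lambda(ZZ^*)$. Taking the singular value decomposition of $P$ and using the unitary invariance of $B$, we see that the nonzero singular values are now distributed as those of
$$\begin{pmatrix}B&\Sigma\\ Q&0\end{pmatrix},$$
where $\Sigma$ is the diagonal matrix of singular values of an independent $\alpha\times N$ Gaussian matrix. We reach the same matrix if we start from an $N\times h$ Gaussian matrix $G$ and take the singular value decomposition of its last $\alpha$ columns. Finally, $\E[s_\lambda(GG^*)]=H_\lambda D_\lambda(N)D_\lambda(h)$ by \eqref{eq:moments} and Lemma \ref{lem:positive}. So each choice of lines contributes a mass of at most $D_\lambda(h)$.
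\end{proof}

\begin{lemma}\label{lem:admissible}
Let $C_1=8ke^3$, $\Lambda\ge1$, $0<\theta\le\frac14$ and $n\le\Lambda N$.
\begin{enumerate}[(a)]
\item The admissible tables have mass at most $(C_1\Lambda)^n$.
\item Those that are $\lfloor n/4\rfloor$-covered have mass at most $(C_1\Lambda)^n(n/N)^{n/4}$.
\item Those that are not $\lfloor\theta n\rfloor$-covered have mass at most $C(\Lambda,\theta)\,e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:positive}, \eqref{eq:upper} and \eqref{eq:lower}, a table has mass at most $(2ken/N)^n\pi(T)$. Let $0<\beta\le1$ and $x=n/(\Lambda N)\le1$. The number of pairs of margins with at most $\beta n$ nonzero lines is at most
$$4^n\sum_{j\le\beta n}\binom{2N}{j}\le4^nx^{-\beta n}(1+x)^{2N}\le(4e^2)^n\Big(\frac{\Lambda N}{n}\Big)^{\beta n}.$$
So a set of tables with at most $\beta n$ nonzero lines, which has $\pi$-probability at most $p$ for each choice of margins, has mass at most
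\begin{equation}\label{eq:count}
(C_1\Lambda)^n(n/N)^{(1-\beta)n}\,p .
\end{equation}
An admissible table has at most $n/2$ nonzero entries, so we may take $\beta=1$, and (a) follows. If it is $h$-covered, then distinct nonzero lines outside the cover contain distinct nonzero entries, so there are at most $h+n/2$ nonzero lines. Taking $\beta=3/4$ gives (b).

For (c) we may assume, by (a), that $n$ is large. Call a line heavy if its sum exceeds $n^{1/4}$, and light otherwise. There are at most $2n^{3/4}$ heavy lines. If an admissible table is not $\lfloor\theta n\rfloor$-covered, then at least $m=\lceil\theta n/2\rceil$ rows have an entry $\ge2$ in a light column. In terms of the words $\mathbf i,\mathbf j$, there are $m$ pairs of positions, belonging to $m$ different rows, such that $\mathbf j$ sends both positions of each pair to a common light column. There are at most $2^n$ choices of these positions. Reveal the random permutation of $\mathbf j$ on them, one at a time. Each pair has the required property with conditional probability at most $n^{1/4}/(n-2m)\le2n^{-3/4}$. Thus \eqref{eq:count} applies with $\beta=1$ and $p=4^nn^{-\theta n/4}$, which proves (c).
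\end{proof}

\subsection{Partitions of large size}

When $n$ is much larger than $N$ we cannot afford a factor $C^n$. We use instead that a partition of rank at most $k$ is mainly sensitive to the $k$ largest singular values.

\begin{lemma}\label{lem:large}
For every $\eta\in(0,1)$ there is a constant $C$ such that, for $N\ge C$ and $n\ge N$,
$$\frac1{D_\lambda(N)}\sum_T\omega_\lambda(T)\langle T\rangle^{-\delta}\le C^N\Big(\frac nN\Big)^{\eta N}.$$
\end{lemma}

\begin{proof}
Let $v=e^{-\Gamma}$, where $\Gamma$ has the Gamma distribution of shape $\delta$, so that $\E[v^j]=(1+j)^{-\delta}$. Let $Z$ have independent entries distributed as $\sqrt v\,g$, with $g$ an independent standard complex Gaussian. By \eqref{eq:moments} we have to bound $\E[s_\lambda(ZZ^*)]/[N]_\lambda$. Below, $\|\cdot\|$ is the Frobenius norm.

\emph{Step 1: removing the lower rows.} Let $\mu$ consist of the first $k$ rows of $\lambda$, and put $m=n-|\mu|\le kN$. Let $x_1\ge\dots\ge x_N$ be the eigenvalues of $ZZ^*$. In a tableau, the $k$ columns below $\mu$ contain only letters larger than $k$. The elementary symmetric polynomials satisfy $e_j(x_{k+1},\dots,x_N)\le N^j\exp(\sum_{i>k}x_i/N)$. Also $\sum_{i>k}x_i\le\|Z-X\|^2$ for every matrix $X$ of rank at most $k$, and $[N]_\lambda\ge[N]_\mu((N-k)/e)^m$ as in \eqref{eq:lower}. Hence, for every such $X$,
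\begin{equation}\label{eq:step1}
\frac{s_\lambda(ZZ^*)}{[N]_\lambda}\le C^N\,\frac{s_\mu(ZZ^*)}{[N]_\mu}\exp\Big(\frac kN\|Z-X\|^2\Big).
\end{equation}

\emph{Step 2: an exponential majorant.} If $X$ is a bounded random matrix whose law is invariant under left and right multiplication by unitaries, then
\begin{equation}\label{eq:character}
\E_X\big[e^{2\operatorname{Re}\Tr Z^*X}\big]=\sum_\nu\frac{s_\nu(ZZ^*)\,\E[s_\nu(XX^*)]}{[N]_\nu^2},
\end{equation}
the sum being over partitions with at most $N$ rows. This follows from $e^{\Tr M}=\sum_\nu s_\nu(M)/H_\nu$ and the Schur orthogonality relations. Put
$$\xi_l=N+\mu_l,\qquad J=\prod_{l=1}^k\frac{\xi_l}N,\qquad X=\frac1NP\operatorname{diag}(\sqrt{\xi_1},\dots,\sqrt{\xi_k})\,Q^*,$$
where $P,Q$ are independent $N\times k$ Gaussian matrices. Let $\mathcal E$ be the event that all eigenvalues of $P^*P/N$ and $Q^*Q/N$ lie in $[1,1+1/n]$. The Wishart density of $P^*P/N$ is at least $C^{-N}$ between $I$ and $2I$, so $\mathbb P(\mathcal E)\ge C^{-N}n^{-2k^2}$. On $\mathcal E$ the $l$-th squared singular value of $X$ lies between $\xi_l$ and $\xi_l(1+1/n)^2$. There we have $s_\mu(XX^*)\ge\prod_l\xi_l^{\mu_l}$ and $\|X\|^2\le|\mu|+CN$. Moreover
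$$[N]_\mu\le\prod_l\exp\int_N^{\xi_l}\log t\,dt=e^{-|\mu|}J^N\prod_l\xi_l^{\mu_l}.$$
Apply \eqref{eq:character} to $X$ conditioned on $\mathcal E$, keep only the term $\nu=\mu$, and then remove the conditioning. We get
$$\frac{s_\mu(ZZ^*)}{[N]_\mu}\le C^Nn^{2k^2}J^N\,\E_{P,Q}\big[\exp\big(\|Z\|^2-\|Z-X\|^2\big)\big].$$

\emph{Step 3: integration over $Z$.} Let $\varepsilon=k/N\le\frac12$. For $z=\sqrt v\,g$ and $x\in\mathbb C$, a Gaussian integral gives
$$\E_g\big[e^{|z|^2-(1-\varepsilon)|z-x|^2}\big]=\frac1{1-\varepsilon v}\exp\Big(-\frac{(1-\varepsilon)(1-v)}{1-\varepsilon v}|x|^2\Big)\le\frac{e^{-(1-v)|x|^2/2}}{1-\varepsilon}.$$
The function $t\mapsto\E[e^{-(1-v)t/2}]$ equals $1$ at $0$, has negative derivative on $[0,\infty)$, and is $O(t^{-\delta})$. So it is at most $(1+t)^{-\delta'}$ for some $\delta'>0$. With \eqref{eq:step1} and Step 2, we obtain
$$\frac{\E[s_\lambda(ZZ^*)]}{[N]_\lambda}\le C^Nn^{2k^2}J^N\,\E_{P,Q}\prod_{i,j}(1+|X_{ij}|^2)^{-\delta'}.$$
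Let $q_j$ be the rows of $Q$. Then $X_{ij}=\langle y_i,q_j\rangle/\sqrt N$, where the $y_i\in\mathbb C^k$ are independent and have density at most $1/J$. Therefore
\begin{equation}\label{eq:step3}
\frac{\E[s_\lambda(ZZ^*)]}{[N]_\lambda}\le C^Nn^{2k^2}\,\E\big[\min(J,\mathcal I)^N\big],
\end{equation}
where
$$\mathcal I:=\int_{\mathbb C^k}\prod_{j=1}^N\Big(1+\frac{|\langle y,q_j\rangle|^2}N\Big)^{-\delta'}dy .$$

\emph{Step 4: the tail of $\mathcal I$.} Put $\theta=\eta/(2k^2)$. Let $\phi(y)$ be the $\lceil\theta N\rceil$-th largest of the numbers $|\langle y,q_j\rangle|$, and let $\Omega=\{\phi\le1\}$. For large $N$ this set is almost surely compact, and the integrand of $\mathcal I$ is at most
$$(1+\phi^2/N)^{-\delta'\theta N}\le C(1+\phi^2)^{-k-1}.$$
Since $\phi$ is homogeneous, $\mathcal I\le C\vol\Omega$.

Call $\{\sum_lt_lz_l:|t_l|\le1\}$ the polydisc spanned by $z_1,\dots,z_k\in\mathbb C^k$. Its volume is $\pi^k|\det(z_1,\dots,z_k)|^2$. By Cramer's rule, a compact spanning set lies in the polydisc spanned by $k$ of its points with the largest $|\det|$. Choose such points $z_l$ in $\Omega$, and let $\Delta$ be the modulus of their determinant, so that $\vol\Omega\le\pi^k\Delta^2$. At least $(1-k\theta)N$ of the $q_j$ satisfy $|\langle z_l,q_j\rangle|\le1$ for all $l$. Any $k$ of these have determinant at most $k!/\Delta$ in modulus. Hence they all lie in a polydisc of volume at most $C/\mathcal I$ spanned by $k$ of them. Take a union bound over the set of indices and over the $k$ spanning ones, and condition on the spanning vectors. Since the $q_j$ are independent with bounded density,
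$$\mathbb P(\mathcal I>t)\le2^NN^k(C/t)^{(1-k\theta)N-k},\qquad t>0 .$$
Integrating against $Nt^{N-1}dt$ on $[0,J]$ gives $\E[\min(J,\mathcal I)^N]\le C^NJ^{k\theta N+k}$. As $J\le(2n/N)^k$, the right side of \eqref{eq:step3} is at most $C^N(n/N)^{\eta N/2+3k^2}$. The lemma follows.
\end{proof}

We now combine the four estimates.

\begin{theorem}\label{thm:decay}
For every $k$ there are $C,\kappa,N_0>0$ such that, for $N\ge N_0$ and every partition $\lambda$ of rank at most $k$,
$$|A_\lambda(N)|\le C\Big(1+\frac{|\lambda|}N\Big)^{-\kappa N}.$$
\end{theorem}

\begin{proof}
We use Lemmas \ref{lem:coef} and \ref{lem:w} throughout, and distinguish three ranges of $n=|\lambda|$.

\emph{Large $n$.} Let $n\ge\Lambda N$, and put $Y=(n/N)^N$. If $\Lambda$ and $N$ are large, then \eqref{eq:lower} gives $D_\lambda(N)\ge(n/2kN)^{N-k}\ge Y^{1/2}$. Take $R=Y^{1/(16k+16)}$ and $\eta=\delta/(32k+32)$. Apply Lemma \ref{lem:sparse} with $q=2$ to the tables with $\langle T\rangle\le R$. The others satisfy $|w(T)|\le R^{-\delta}\langle T\rangle^{-\delta}$, and we apply Lemma \ref{lem:large} to them. This gives
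$$|A_\lambda|\le\zeta(2)^{2N}Y^{-1/4}+C^NY^{-\eta}.$$
We fix $\Lambda$ so large that the right side is at most $2Y^{-\eta/2}$, which is a bound of the required form. For $n\le\Lambda N$ it suffices to prove $|A_\lambda|\le Ce^{-\kappa n}$.

\emph{Small $n$.} Let $n\le\varepsilon N$, where $\varepsilon=(eC_1)^{-4}$. Parts (b) and (c) of Lemma \ref{lem:admissible}, used with the parameters $1$ and $1/4$ in place of $\Lambda$ and $\theta$, give $|A_\lambda|\le Ce^{-n}$.

\emph{Intermediate $n$.} Let $\varepsilon N\le n\le\Lambda N$ and $h=\lfloor\theta n\rfloor$, where $\theta\le1/(4k\Lambda)$ will be chosen last. By Lemma \ref{lem:admissible}(c) we only have to consider $h$-covered tables. If $\lambda$ has more than $h$ rows, then $D_\lambda(h)=0$, and these tables have no mass. Otherwise $\lambda_1\ge n/2k$, and \eqref{eq:lower} gives $D_\lambda(N)\ge e^{\gamma N}$ for large $N$, with $\gamma>0$ independent of $\theta$.

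Choose $q$ with $\zeta(q)^2\le e^{\gamma/4}$, and put $R=e^{\gamma'N}$ with $\gamma'=\gamma/(16k+8q)$. By Lemma \ref{lem:sparse}, the tables with $\langle T\rangle\le R$ contribute at most $e^{-\gamma N/2}$. By Lemma \ref{lem:covered} and \eqref{eq:upper}, the remaining $h$-covered tables contribute at most
$$e^{-2\delta\gamma'N}\binom{2N}h\binom{n+h}h^{2k}.$$
The binomial factors are $\exp(O(\theta\log(1/\theta))N)$. So for a small enough constant $\theta$ this is at most $e^{-\delta\gamma'N}$. Since $N\ge n/\Lambda$, the proof is complete.
\end{proof}

There are at most $(n+1)^{2k}$ partitions of $n$ with rank at most $k$, and $(1+n/N)^{-N}$ decreases with $N$. After increasing $N_0$ we therefore have, for all $N\ge N_0$ and $m\ge0$,
\begin{equation}\label{eq:tail}
\sum_{\operatorname{rank}\lambda\le k,\ |\lambda|\ge m}(1+|\lambda|)\,|A_\lambda(N)|\le C\Big(1+\frac mN\Big)^{-\kappa N/2}.
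\end{equation}

\section{The formulas}

Let $x_1,\dots,x_N$ be the eigenvalues of $W_N$. The $k$-point correlation function $R_k$, if it exists, is defined by
$$\E\sum_{i_1,\dots,i_k\text{ distinct}}f(x_{i_1},\dots,x_{i_k})=\int_{[0,\infty)^k}f\,R_k$$
for all continuous $f$ with compact support. In particular $R_1/N$ is the density of the mean ESD of $W_N$. Let $K_N(x,y):=\sum_{j<N}\varphi_j(x)\varphi_j(y)$. For $\lambda=(a_1,\dots,a_r|b_1,\dots,b_r)$ with at most $N$ rows define
$$R_k^\lambda:=[t_1\cdots t_r]\det\Big[K_N(x_i,x_j)+\sum_{l=1}^r(-1)^{b_l}t_l\,\varphi_{N+a_l}(x_i)\varphi_{N-1-b_l}(x_j)\Big]_{i,j=1}^k .$$
This vanishes if $r>k$. For the empty partition it is $\det[K_N(x_i,x_j)]$, the correlation function of the Gaussian model.

\begin{theorem}\label{thm:series}
For every $k$ and $N\ge N_0(k)$, the function $R_k$ exists, is bounded and continuous, and
$$R_k=\sum_{\operatorname{rank}\lambda\le k}A_\lambda(N)\,R_k^\lambda,$$
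where the series converges absolutely and uniformly on $[0,\infty)^k$. In particular
\begin{equation}\label{eq:density}
R_1(x)=K_N(x,x)+\sum_{a\ge0}\sum_{b=0}^{N-1}(-1)^bA_{(a|b)}\,\varphi_{N+a}(x)\varphi_{N-1-b}(x),
\end{equation}
and the mean ESD of $W_N$ is within $O(1/N)$ of the Gaussian one in total variation.
\end{theorem}

\begin{proof}
In the determinant $\Psi_\emptyset$, replace each $\varphi_{N-1-b_l}$ by $\varphi_{N-1-b_l}+(-1)^{b_l}t_l\varphi_{N+a_l}$. The coefficient of $t_1\cdots t_r$ is then $\Psi_\lambda$, because sorting its rows takes $\sum_lb_l$ transpositions. The new functions are biorthogonal to $\varphi_0,\dots,\varphi_{N-1}$. So the determinantal formula for the marginals of a biorthogonal ensemble \cite[Chapter 5]{Forrester} gives
$$\frac{N!}{(N-k)!}\int\Psi_\lambda\Psi_\emptyset\,dx_{k+1}\cdots dx_N=R_k^\lambda .$$

For $0<\tau<1$ let $V=\sqrt\tau\,U_N+\sqrt{1-\tau}\,G$, with $G$ an independent Gaussian matrix. The law of $V$ has a bounded density with respect to that of $G$. By Lemma \ref{lem:coef} and Mehler's formula, $\E[\cL_\lambda(VV^*)]=\tau^{|\lambda|}A_\lambda$. Parseval's identity now gives
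\begin{equation}\label{eq:parseval}
\E[F(VV^*)]=\sum_\lambda\tau^{|\lambda|}A_\lambda\int F\,\Psi_\lambda\Psi_\emptyset
\end{equation}
for every symmetric $F\in L^2(\Psi_\emptyset^2)$. Take $F=\sum f(x_{i_1},\dots,x_{i_k})$ and let $\tau\to1$. Since $|\varphi_j|\le1$ we have $|R_k^\lambda|\le CN^k$, so \eqref{eq:tail} justifies the limit and gives uniform convergence. The last claim follows from \eqref{eq:density}, \eqref{eq:tail} and $\int|\varphi_i\varphi_j|\le1$.
\end{proof}

\subsection{The alternating sums over hooks and the entropy}

Individual coefficients $A_{(a|b)}$ need not be small as $N\to\infty$. The expansion in powers of $1/N$ comes from cancellation in the sums
$$u_n:=\sum_{a+b=n-1}(-1)^bA_{(a|b)},\qquad v_n:=\sum_{a+b=n-1}(-1)^b\,\frac{2N+a-b}{2N}\,A_{(a|b)} .$$

\begin{lemma}\label{lem:hooks}
For $N\ge n$, the sums $u_n$ and $v_n$ are rational functions of $N$ with rational coefficients. For every fixed integer $p\ge1$, as $N\to\infty$,
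$$\sum_{n>2p}(|u_n|+|v_n|)=O(N^{-p}).$$
\end{lemma}

\begin{proof}
Grouping the tables by their nonzero rows and columns, we get
\begin{equation}\label{eq:binomial}
\cM(s_\lambda)=\sum_{i,j\le n}\binom Ni\binom Nj\sum_TH_\lambda\,\omega_\lambda(T)w(T),
\end{equation}
where $T$ runs over the $i\times j$ tables without zero lines. This is a polynomial in $N$, which proves the first claim.

Next we show that, for fixed $n$, both $u_n$ and $v_n$ are $O(N^{1-\lceil n/2\rceil})$. Let $p_\nu$ be a product of $\ell$ power sums, of total degree $n$. A table that contributes to $\cM(p_\nu)$ is admissible, and its support, seen as a bipartite graph, is a union of $\ell$ closed walks. This graph has at most $\lfloor n/2\rfloor$ edges and at most $\ell$ components. Hence $\cM(p_\nu)=O(N^{\lfloor n/2\rfloor+\ell})$. In the notation of \cite{Mac},
$$(1-y)\sum_{a+b=n-1}(-y)^bs_{(a|b)}=\sum_{b=0}^n(-y)^be_bh_{n-b}=\sum_{|\nu|=n}\frac{p_\nu}{z_\nu}\prod_i(1-y^{\nu_i}).$$
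Divide by $1-y$ and differentiate at $y=1$. It follows that, for a polynomial $g$ of degree at most $j$, the sum $\sum_b(-1)^bg(b)s_{(a|b)}$ involves only $p_\nu$ with at most $j+1$ factors. So $\cM$ of this sum is $O(N^{\lfloor n/2\rfloor+j+1})$. On the other hand $[N]_{(a|b)}=\prod_{i=0}^{n-1}(N-b+i)$. Thus both $1/[N]_{(a|b)}$ and $(2N+a-b)/(2N[N]_{(a|b)})$ have expansions $\sum_jg_j(b)N^{-n-j}$ with $\deg g_j\le j$. The stated order follows.

To make this uniform in $n$, replace $N$ by a complex number $z$ with $|z|=2n$. Then $|[z]_\lambda|\ge n^n\ge5^{-n}[4n]_\lambda$, and $|\binom zi|\le\binom{4n}i$ for $i\le n$. By \eqref{eq:binomial}, $|A_{(a|b)}(z)|$ is at most $5^n$ times the mass of the admissible tables in dimension $4n$. By Lemma \ref{lem:admissible}(a) we get $|u_n(z)|,|v_n(z)|\le C^n$. These functions have no poles in $|z|\ge2n$, so the Schwarz lemma at infinity gives
$$|u_n|,|v_n|\le C^n(2n/N)^{\lceil n/2\rceil-1},\qquad N\ge2n .$$
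The sum of these bounds over $2p<n\le\sqrt N$ is $O(N^{-p})$. The terms with $n>\sqrt N$ are negligible by \eqref{eq:tail}.
\end{proof}

Let us compute the first sums. There is no admissible table of size $1$, so $u_1=v_1=0$. The admissible tables of sizes $2$, $3$ and $4$ are of three kinds.
\begin{itemize}
\item There are $N^2$ tables with a single entry $n$. Each adds $(-1)^nn!L_n(1)$ to $\cM(s_{(n)})$. This number is $-1,4,-15$ for $n=2,3,4$.
\item There are $N^2(N-1)$ tables with two entries $2$ in a common line. Each adds $4!/4=6$ to $\cM(s_{(4)})$.
\item There are $N^2(N-1)^2/2$ other tables with two entries $2$. Each adds $1$ to $\cM(s_{(4)})$ and to $\cM(s_{(3,1)})$.
\end{itemize}
No other hook receives a contribution, since a matrix with one of these supports has rank at most one in the first two cases and at most two in the third. Hence
$$A_{(2)}=-\frac N{N+1},\qquad A_{(3)}=\frac{4N}{(N+1)(N+2)},$$
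$$A_{(4)}=\frac{N(N^2+10N-41)}{2(N+1)(N+2)(N+3)},\qquad A_{(3,1)}=\frac{N(N-1)}{2(N+1)(N+2)},$$
and consequently
\begin{equation}\label{eq:first}
v_2=-\frac{2N+1}{2N+2},\qquad v_3=\frac4{N+2},\qquad v_4=\frac{3(3N^2-8N-20)}{2(N+1)(N+2)(N+3)}.
\end{equation}

\begin{theorem}\label{thm:entropy}
Let $\psi$ be the digamma function. For all sufficiently large $N$,
\begin{equation}\label{eq:entropy}
\E[S(\rho_N)]=2\log N-\psi(N+1)-\frac{N-1}{2N}-\frac2N\sum_{n=2}^\infty\frac{(-1)^nv_n}{n(n^2-1)},
\end{equation}
and the series converges absolutely. There are rational numbers $c_1,c_2,\dots$ such that, for every $p\ge1$,
$$\E[S(\rho_N)]=\log N-\frac12+\sum_{j=1}^p\frac{c_j}{N^j}+O(N^{-p-1}).$$
The number $c_j$ is determined by $v_2,\dots,v_{2j}$. In particular $c_1=\frac13$ and $c_2=\frac1{10}$, so the mean entropy exceeds the value in Conjecture \ref{conj} by $\frac1{60N^2}+O(N^{-3})$.
\end{theorem}

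\begin{proof}
The generating function of the Laguerre polynomials gives
$$\sum_{i,j}s^it^j\int_0^\infty L_iL_j\,e^{-x}\log x\,dx=\frac1{1-st}\Big(\psi(1)+\log\frac{(1-s)(1-t)}{1-st}\Big).$$
So the integral is $\psi(j+1)$ if $i=j$, and $-1/|i-j|$ otherwise. From $xL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$ we obtain
$$\int_0^\infty\varphi_i\varphi_j\,x\log x\,dx=\begin{cases}(2j+1)(\psi(j+1)+1)&\text{if }i=j,\\[4pt] \dfrac{(-1)^n(i+j+1)}{n(n^2-1)}&\text{if }n=|i-j|\ge2.\end{cases}$$
The diagonal terms with $j<N$ add up to $N^2\psi(N+1)+N(N-1)/2$. Apply \eqref{eq:parseval} to $F=\sum_ix_i\log x_i$ and let $\tau\to1$. We use dominated convergence on the left and \eqref{eq:tail} on the right. Since $A_{(1)}=0$, we get
$$\E[\Tr W_N\log W_N]=N^2\psi(N+1)+\frac{N(N-1)}2+2N\sum_{n\ge2}\frac{(-1)^nv_n}{n(n^2-1)} .$$
This is \eqref{eq:entropy}, because $S(\rho_N)=2\log N-N^{-2}\Tr W_N\log W_N$.

By Lemma \ref{lem:hooks}, the terms with $n>2p$ contribute $O(N^{-p-1})$ to \eqref{eq:entropy}, and the others are rational functions with rational coefficients. The function $\psi(N+1)-\log N$ has an asymptotic expansion with rational coefficients, starting with $\frac1{2N}-\frac1{12N^2}+O(N^{-4})$. This proves the existence of the $c_j$. Finally, \eqref{eq:first} gives
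$$-\frac2N\Big(\frac{v_2}6-\frac{v_3}{24}+\frac{v_4}{60}\Big)=\frac1{3N}+\Big(-\frac16+\frac13-\frac3{20}\Big)\frac1{N^2}+O(N^{-3}),$$
so $c_1=\frac13$ and $c_2=\frac1{12}+\frac1{60}=\frac1{10}$.
\end{proof}

\subsection{The local statistics}

The eigenvalues of $W_N$ have spacings of order $1$ in the bulk, $N^{-1}$ near $0$, and $N^{1/3}$ near $4N$. On these scales the Gaussian correlation functions converge locally uniformly to those of the sine, Bessel and Airy processes \cite[Chapter 7]{Forrester}. The next theorem shows that the same is true of $R_k$, and gives the error in the comparison.

\begin{theorem}\label{thm:local}
Fix $k$ and $B>1$. As $N\to\infty$, the following hold uniformly in $x_1,\dots,x_k$.
\begin{enumerate}[(a)]
\item If all $x_i\in[N/B,\,4N-N/B]$, then $R_k=\det[K_N(x_i,x_j)]+O(N^{-1})$.
\item If all $x_i\in[0,B/N]$, then $N^{-k}R_k=N^{-k}\det[K_{N-1}(x_i,x_j)]+O(N^{-2})$.
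\item If all $|x_i-4N|\le BN^{1/3}$, then
$$N^{k/3}R_k=N^{k/3}\det[K_{N-1}(x_i,x_j)]+O(N^{-2/3}).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(d,\varepsilon)$ be $(1,N^{-1})$, $(N,N^{-1})$ and $(N^{-1/3},N^{-1/3})$ in the three cases. By the convergence of the Gaussian kernel, the bound $|\varphi_j|\le1$ and the Plancherel--Rotach formulas \cite[Theorem 8.22.8]{Szego}, in each range we have
$$|K_N(x,y)|\le Cd,\qquad|\varphi_{N-1+j}(x)|\le C\sqrt{\varepsilon d}\quad\text{for }|j|\le2N^{1/3}.$$
By \eqref{eq:tail}, the partitions with $|\lambda|>N^{1/3}$ contribute less than any power of $N$ to $R_k$. Each of the others satisfies $|R_k^\lambda|\le C\varepsilon^rd^k$, where $r$ is its rank. This proves (a). It also shows that the partitions of rank at least two contribute $O(\varepsilon^2d^k)$, which is the error allowed in (b) and (c).

It remains to sum over hooks at the edges. Let $\sigma=-1$ in (b) and $\sigma=1$ in (c). We claim that
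\begin{equation}\label{eq:slow}
|\varphi_{N-1+j}(x)-\sigma^j\varphi_{N-1}(x)|\le C|j|\,\varepsilon\sqrt{\varepsilon d},\qquad|j|\le N^{1/3}.
\end{equation}
In (b), the identity $j(L_j-L_{j-1})=-x\sum_{i<j}L_i$ gives $|\varphi_j+\varphi_{j-1}|\le x\le B/N$, and \eqref{eq:slow} follows. In (c), put $g_j=j(\varphi_j-\varphi_{j-1})$ for $|j-N+1|\le N^{1/3}$. The recurrence reads $g_{j+1}-g_j=(x-4j-2)\varphi_j=O(1)$, so $g_j$ varies by $O(N^{1/3})$ over this range. The sum of the $g_j/j$ telescopes to $O(N^{-1/3})$, so a weighted average of the $g_j$ is $O(N^{1/3})$. Hence all of them are $O(N^{1/3})$, which again gives \eqref{eq:slow}.

The determinant $\det[K_N(x_i,x_j)+t\varphi_{N-1}(x_i)\varphi_{N-1}(x_j)]$ is affine in $t$. Let $\mathcal D=O(\varepsilon d^k)$ be its slope. By \eqref{eq:slow}, for a hook of size $n\le N^{1/3}$,
$$R_k^{(a|b)}=(-1)^b\sigma^n\mathcal D+O(n\varepsilon^2d^k).$$
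By Lemma \ref{lem:hooks} and $u_2=-N/(N+1)$, we have $\sum_{n\le N^{1/3}}\sigma^nu_n=-1+O(1/N)$. With \eqref{eq:tail} we conclude that $R_k=\det[K_N(x_i,x_j)]-\mathcal D+O(\varepsilon^2d^k)$. The first two terms are the value of the affine function at $t=-1$, which is $\det[K_{N-1}(x_i,x_j)]$.
\end{proof}

\section{Final remarks}

We have not tried to make $N_0$ explicit. Since \eqref{eq:parseval} holds in every dimension, formula \eqref{eq:entropy} is valid for all $N\ge1$ if the series is summed in the sense of Abel.

The proofs of Theorems \ref{thm:decay} and \ref{thm:series} use little about the entries beyond Lemma \ref{lem:w}. They apply without change to any bounded, rotation invariant entry $\xi$ with $\E|\xi|^2=1$ and $|\E L_j(|\xi|^2)|\le(1+j)^{-2\delta}$ for all $j$ and some $\delta>0$. On the other hand, we have used that the matrix is square, and we make no claim about rectangular ones.

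Some restriction on the rank is necessary in \eqref{eq:tail}. Indeed $\Tr W_N=N^2$, so the joint law of all the eigenvalues has no density, and $\sum_\lambda A_\lambda^2$ diverges. Because $k$ is fixed, Theorem \ref{thm:local} does not give rates for gap probabilities or for the laws of the extreme eigenvalues. It would be interesting to know how fast $k$ may grow with $N$.

\end{document}
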